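\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\open}{open}

\title{Cryptography Cannot Replace Concurrency:\\ Concurrent Shuffle Privacy for Every Linear Workload}
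\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the concurrent shuffle model of differential privacy, an untrusted server learns about a stream of users only through the outputs of overlapping batches. Tenenbaum, Kaplan, Mansour and Stemmer determined the error of this model for counting, against unbounded attackers. We determine it for every linear workload, and we show that the answer is the same against efficient attackers.

For any fixed family of batches and inputs in a Euclidean ball, a semidefinite program gives the optimal root mean squared error under concentrated differential privacy to within a factor of $7$. The matching algorithm releases one noisy linear sum per batch. The lower bound is a black-box attack, so it extends to computational differential privacy, whatever cryptography is used in the batches or in a trusted public setup. For $k\le\log n$ shufflers with adaptively chosen batches, scalar inputs, constant $\eps$ and small failure probabilities, a factorization norm over trees of depth $k$ gives the optimal maximum error up to polylogarithmic factors.

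It follows that the $n^{1/(2k+1)}$ barrier for counting survives cryptography, and that no linear workload pays more, up to logarithms, for having only $k$ shufflers. Polynomially decayed sums reach polylogarithmic error with $\Theta(\log\log n)$ shufflers, while a simple quadratic statistic needs almost $n$.
\end{abstract}

\section{Introduction}

Differential privacy \citep{DMNS06} limits how much the output of a computation may depend on any one user. The accuracy it permits depends on whom the users trust. A trusted curator can report the running sum of $n$ bits with polylogarithmic error \citep{DNPR10,CSS11}. Users who trust nobody must accept error of order $\sqrt n$ \citep{BNO08,CSS12}. The \emph{shuffle model} \citep{Bittau17,Cheu19} asks them to trust only a device that mixes the messages of a batch of users.

To handle users who arrive over time, \citet{TKMS23} introduced the \emph{concurrent shuffle} model, in which $k$ shufflers collect overlapping batches. They proved that the optimal error of a counter is $\tilde\Theta(n^{1/(2k+1)})$, and proposed studying other problems in the model. Their work raises two basic questions.

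The first is what the best algorithm looks like for anything other than a counter. Monitoring systems publish decayed averages, and private training publishes weighted sums of gradient vectors. For such tasks, nonlinear encoders, interaction between batches or adaptive batch sizes might do much better than a fixed tree of noisy sums.

The second is whether the barrier remains once cryptography is allowed. Shufflers and secure aggregation are usually implemented with computational security, and for interactive protocols computational security removes the $\sqrt n$ barrier altogether \citep{BNO08}. One could hope to pass an encrypted curator state from batch to batch, so that a single shuffler suffices. The known lower bound does not exclude this, since it reasons about a posterior distribution that an efficient attacker cannot compute.

We answer both questions, for all linear workloads, with one argument.

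\subsection{Our contributions}

$\bullet$ {\bf A characterization for arbitrary overlapping batches:} For every workload with deadlines and every fixed list of batches, we define a convex program $\Phi_\rho$. A non-interactive Gaussian algorithm achieves root mean squared error $\Phi_\rho$ (Theorem~\ref{thm:upper}). For Euclidean inputs, no $\rho$-zCDP algorithm achieves less than $\Phi_\rho/7$ (Theorem~\ref{thm:lower}). This holds for all $n$, all dimensions and all $\rho\le1/2$, even if each batch is handed to a trusted curator that sees the earlier outputs.

\smallskip\noindent
$\bullet$ {\bf Lower bounds against efficient attackers:} Our attacker only reruns the algorithm's public code. Hence a computationally private algorithm for a linear workload can be replaced by a statistically private Gaussian one, on the same batches and with comparable error. In particular, running secure aggregation on one cohort after another cannot reproduce the accuracy of correlated noise unless some secret is shared across cohorts.

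\smallskip\noindent
$\bullet$ {\bf Trees are optimal for $k$ shufflers:} We define a norm-like quantity $T_k(W)$ by factorizing the workload along a tree of depth $k$. For scalar inputs, constant $\eps$ and small failure probabilities, it determines the optimal maximum error up to a factor of $k$ and logarithms (Theorems~\ref{thm:treeupper} and~\ref{thm:treelower}). The lower bound allows adaptive batch sizes and computational privacy.

\smallskip\noindent
$\bullet$ {\bf How many shufflers a problem needs:} Running sums in dimension $d$ have error $\tilde\Theta(n^{1/(2k+1)}(d/\eps^2)^{k/(2k+1)})$, capped at $n$, with or without cryptography. For polynomially decayed sums the optimal exponent of $n$ falls \emph{exponentially} in $k$, and we compute it exactly. For a running inner product the error is $\Omega(\sqrt{n/k})$.

\smallskip
The body of the paper gives the statements and the ideas. Full proofs are in the Appendix.

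\subsection{Further related work}

The closest work is that of \citet{TKMS23}. Our tree algorithm generalizes theirs. We also use their observation that an open long batch leaves one shuffler fewer for the users inside it. In the central model, the error of counting is now known up to constants \citep{BL26,HL26}.

Gaussian factorization mechanisms are known to be nearly optimal for linear queries in the central model on large datasets, and factorization mechanisms are nearly optimal in the non-interactive local model \citep{NTZ13,ENU20}. \citet{NT23} prove such optimality among unbiased mechanisms by applying the Hammersley--Chapman--Robbins bound in every direction. Lemma~\ref{lem:attack} can be read as an efficient version of that step which divides the covariance among overlapping batches. \citet{GKMW24} study summation with overlapping trusted neighborhoods. Their parties have private channels, so their model differs from ours. Our treatment of bias combines Gaussian priors, as in the theory of linear minimax estimation \citep{DLM90,JN18}, with the resampling argument of fingerprinting \citep{BUV14}.

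Computational privacy gives a central curator no advantage for low-dimensional outputs \citep{GKY11,BCV16}. \citet{HLP11} observed that the server in a one-pass protocol can simulate later parties whose secrets it knows. Martingales of random continuations come from attacks on coin flipping \citep{CI93,HO11}. \citet{Ball24} note that it is unclear how to generate correlated noise from secure aggregation alone. They generate it by a protocol in which each cohort knows the public keys of the following cohorts. Our results show that some resource of this kind is necessary. Finally, \citet{BEGI25} show that one shuffler can securely compute any function of its batch, which is why our lower bounds treat each batch as a curator.

\section{Background and preliminaries}

\subsection{Linear workloads}

User $i\in[n]$ holds $x_i\in X$. Here $X\subset\R^d$ is compact, and its convex hull $K$ is the unit ball of a norm $\|\cdot\|_K$. The main examples are the Euclidean ball and the \emph{scalar} domains $\{-1,1\}$ and $[-1,1]$, which are affine images of $\{0,1\}$ and $[0,1]$. Put
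\[
\cK=\operatorname{conv}\{vv^\top:v\in K\},\qquad
\tau^2=\max_{\Gamma\in\cK}\ \E_{g\sim\cN(0,\Gamma)}\|g\|_K^2 .
\]
The number $\tau$ is the Gaussian type-2 constant of the norm. For Euclidean and scalar inputs, $\cK=\{\Gamma\succeq0:\tr\Gamma\le1\}$ and $\tau=1$. For the cube, $\tau=O(\sqrt{\log 2d})$. Unmarked norms are Euclidean.

A \emph{workload} is a matrix $W=(W_1,\dots,W_n)$ with blocks $W_i\in\R^{m\times d}$. The server computes an estimate $f\in\R^m$ of $Wx=\sum_iW_ix_i$. We write $W^q$ for row $q$, and set $H_q=\max_{x\in K^n}|W^qx|$ and $H=(\sum_qH_q^2)^{1/2}$. We assume that $f_q$ is clipped to $[-H_q,H_q]$, which never increases the error. Thus $\|f\|\le H$.

\subsection{Batches and shufflers}

A \emph{schedule} is a list of batches $B_1,\dots,B_R\subseteq[n]$, which may overlap or repeat, together with a deadline $r(q)\in\{0,\dots,R\}$ for each row. An algorithm with this schedule produces a transcript $Y=(Y_0,\dots,Y_R)$ as follows.
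\begin{itemize}
\item The \emph{setup} $Y_0$ has an arbitrary distribution that does not depend on the data. It includes the server's coins and any public parameters.
\item In round $r$, a mechanism computes $Y_r$ from $(x_i)_{i\in B_r}$, from $Y_0,\dots,Y_{r-1}$, and from fresh coins.
\item The estimate $f_q$ is a function of $Y_0,\dots,Y_{r(q)}$.
\end{itemize}
The \emph{RMS error} of the algorithm is $\sup_x(\E_x\|f-Wx\|^2)^{1/2}$, where $\E_x$ refers to a run on input $x$. Rows may be rescaled, so this covers every weighted mean squared error.

Shuffling the encoded values of a batch is one such mechanism. As in the lower bound of \citet{TKMS23}, different mechanisms use independent coins, also when they have users in common. All our lower bounds rely on this.

A \emph{$k$-shuffler algorithm} chooses its batches online. User $t$ arrives at time $t$. Just before that, the server may open batches $[t,t']$, choosing their sizes and mechanisms from the transcript so far, provided that no user lies in more than $k$ batches. The batch $[t,t']$ publishes its output after user $t'$ arrives. The rows of $W$ are grouped into \emph{queries}. A query $q$ is due at the end of a time step $t(q)$ and involves only users $i\le t(q)$. The algorithm is \emph{$(\alpha,\beta)$-accurate} if on every input, with probability at least $1-\beta$, all queries are answered within Euclidean distance $\alpha$. We take $k\ge1$ throughout.

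\subsection{Statistical and computational privacy}

Two inputs are neighbors if they differ in one user. An algorithm is \emph{$(\eps,\delta)$-CSDP} \citep{TKMS23} if, for all neighbors $x,x'$ and every test of the transcript,
\begin{equation}\label{eq:dp}
\Pr_{x'}[\text{the test accepts}]\le e^\eps\Pr_x[\text{the test accepts}]+\delta .
\end{equation}
It is \emph{$\rho$-zCDP} \citep{BS16} if the R\'enyi divergence of each order $\lambda>1$ between the two transcript distributions is at most $\lambda\rho$. We use two facts from that paper. Adding $\cN(0,\sigma^2I)$ to a function of Euclidean sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy.

A test has \emph{cost $T$} if it makes at most $T$ elementary operations (arithmetic, comparisons and biased coin flips) and at most $T$ calls to the algorithm's mechanisms and server rules. It may have constants built in, including $x$ and $x'$. It cannot call the setup. An algorithm is \emph{$(\eps,\delta)$-private against cost $T$} if \eqref{eq:dp} holds for all such tests.

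For a polynomial-time algorithm, the tests we construct can be run by polynomial-size circuits, up to exponentially small rounding errors, whenever their cost is polynomial. Computational differential privacy in the indistinguishability sense \citep{MPRV09} therefore gives \eqref{eq:dp} for them, with negligible $\delta$.

\section{Gaussian algorithms for overlapping batches}\label{sec:alg}

\subsection{An arbitrary schedule}

The algorithm replaces $W$ by a matrix $A$, at the price of some bias, and assigns a noise covariance $C_r$ to each batch. The noise of the batches containing user $i$ must together hide the contribution $A_ix_i$. Let $\Pi_r$ be the coordinate projection of $\R^m$ onto the rows with $r(q)\ge r$, and write
\[
C_{[i]}=\sum_{r:\,i\in B_r}C_r .
\]

\begin{definition}\label{def:phi}
A \emph{design} consists of $A=(A_1,\dots,A_n)\in\R^{m\times nd}$ and $m\times m$ matrices $C_1,\dots,C_R$ such that
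\begin{equation}\label{eq:design}
C_r=\Pi_rC_r\Pi_r\succeq0,\qquad A_ivv^\top A_i^\top\preceq C_{[i]}\quad\text{for all } i\in[n],\ v\in K .
\end{equation}
Let $\cQ$ be the set of positive semidefinite $nd\times nd$ matrices whose $n$ diagonal blocks lie in $\cK$. Minimizing over designs, define
\[
\Phi_\rho^2=\min_{A,C}\Big\{\max_{\Sigma\in\cQ}\tr\big((A-W)\Sigma(A-W)^\top\big)+\frac2\rho\sum_{r=1}^R\tr C_r\Big\}.
\]
\end{definition}

For Euclidean inputs this is a semidefinite program of polynomial size. The last constraint in \eqref{eq:design} becomes $A_iA_i^\top\preceq C_{[i]}$. By duality, the inner maximum is the least $\sum_i\lambda_i$ such that $(A-W)^\top(A-W)\preceq\diag(\lambda_1I_d,\dots,\lambda_nI_d)$. Both conditions are Schur complements. For every $K$, the definition gives
\begin{equation}\label{eq:scale}
\Phi_\rho\le\sqrt{\rho'/\rho}\;\Phi_{\rho'}\qquad\text{whenever }\rho\le\rho'.
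\end{equation}

\begin{algorithm}[Gaussian batch algorithm]\label{alg:gauss}
Fix an optimal design, and let $C_{[i]}^+$ denote the pseudoinverse.
\begin{enumerate}
\item Batch $r$ publishes $Y_r=\sum_{i\in B_r}C_r^{1/2}C_{[i]}^+A_ix_i+\cN(0,\tfrac2\rho I_m)$.
\item The server answers row $q$ with coordinate $q$ of $\sum_{r\le r(q)}C_r^{1/2}Y_r$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:gauss} is $\rho$-zCDP and has RMS error at most $\Phi_\rho$. For $\eps\le1$, $\delta\le1/2$ and $\rho=\eps^2/(16\ln(2/\delta))$, it can be run on actual shufflers as an $(\eps,\delta)$-CSDP algorithm, with an arbitrarily small increase in the error.
\end{theorem}

In this implementation a user's encoder depends on its public index $i$, as its weight $W_i$ does.

\subsection{Trees for $k$ shufflers}

We now take scalar inputs and single-row queries, and optimize over the batches as well.

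\begin{definition}\label{def:tree}
A \emph{$k$-tree} is built from the root \emph{window} $[1,n]$, which has depth $0$. Each nonempty window of depth $j<k$ is partitioned into intervals, called its \emph{batches}. Each such batch $[a,b]$ gives the window $[a,b-1]$ of depth $j+1$.

For a time $t$, let $V_t$ be the set of batches that end by time $t$ and belong to a window containing $t$. These batches are disjoint and cover $[1,t]$ except for a suffix $J_t$. The suffix is empty or is a prefix of a window of depth $k$. Define
\[
T_k(W)^2=\inf\ \max_q\Big\{\Big(\sum_{i\in J_{t(q)}}|W^q_i|\Big)^2+\sum_{B\in V_{t(q)}}\|u_{q,B}\|^2\Big\}.
\]
The infimum is over $k$-trees and over vectors $u_{q,B},v_{i,B}$ with $\|v_{i,B}\|\le1$ such that $W_i^q=\ip{u_{q,B}}{v_{i,B}}$ whenever $i\in B\in V_{t(q)}$.
\end{definition}

The two terms generalize the intra-batch and inter-batch errors of \citet{TKMS23}. Recall that $\gamma_2(W)$ is the least $\max_q\|u_q\|$ over factorizations $W^q_i=\ip{u_q}{v_i}$ with $\|v_i\|\le1$. For constant $\eps$ it equals the error of the central model up to polylogarithmic factors \citep{NTZ13,MNT20}.

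\begin{theorem}\label{thm:treeupper}
For $\eps\le1$ and $\beta,\delta\le1/2$, there is an $(\eps,\delta)$-CSDP $k$-shuffler algorithm, with fixed batches and encoders, that is $(\alpha,\beta)$-accurate for
\[
\alpha=O\Big(T_k(W)\sqrt{k\log(1/\delta)\log(m/\beta)}\,/\eps\Big).
\]
Moreover, every workload satisfies $T_k(W)\le\sqrt{2k+1}\;n^{1/(2k+1)}\,\gamma_2(W)$.
\end{theorem}

So counting is, up to logarithms, the workload that suffers most from having few shufflers. With $k=\lceil\log n\rceil$, every workload has nearly central error.

\section{Lower bounds}\label{sec:lb}

The lower bound of \citet{TKMS23} reveals all inputs except those of a few users, no two of whom share a batch. These users remain independent given the transcript. This approach discards the geometry of the workload, and it gives nothing when every two users share a batch. We instead measure how much each batch moves the \emph{expected final answer}.

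Fix an input $x$. Let $M_r$ be the expected value of $f$ when the algorithm is continued on $x$ from the first $r$ rounds of the transcript. Under $x$ this is a martingale, so its increments divide the covariance of $f$ among the batches. Now change the value of user $i$, but keep computing $M_r$ as if the input were $x$. The increments of batches that do not contain $i$ still have mean zero. The entire change in $\E f$ therefore appears in the batches that contain $i$, and privacy forces their covariances to hide it. This is the constraint \eqref{eq:design}. An attacker can estimate $M_r$ by running the algorithm forward, so it never needs to decrypt anything.

It remains to replace the nonlinear map $x\mapsto\E_xf$ by a matrix. We draw $x$ by rounding a Gaussian vector, and regress $f$ on that vector. The Gaussian has a correlated part, which exposes bias, and a part that is independent across users, which tests privacy. A minimax argument then gives one design that works for all choices of the two covariances.

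\begin{theorem}\label{thm:lower}
There is an absolute constant $c_1$ with the following property. Fix a workload and a schedule, and consider any algorithm with RMS error $\alpha$.
\begin{enumerate}
\item[(a)] If it is $\rho$-zCDP with $0<\rho\le1/2$, then $\Phi_\rho\le7\tau\alpha$.
\item[(b)] If it is $(\eps,\delta)$-private against cost $c_1SR^2m$, where $0<\eps\le1$ and $S$ is a positive integer, then
\[
\Phi_{\eps^2}\le8\tau(\alpha+\zeta),\qquad \zeta=2R^{3/2}m^{1/2}H\Big(\frac\delta\eps+\frac1{\sqrt S}\Big).
\]
\end{enumerate}
\end{theorem}

Suppose that $R,m,H$ and $1/\eps$ are polynomial in the security parameter and that $\delta$ is negligible. Then a polynomial $S$ makes $\zeta$ smaller than any given inverse polynomial. By Theorem~\ref{thm:upper}, every computationally $\eps$-private algorithm is therefore matched by an $\eps^2$-zCDP instance of Algorithm~\ref{alg:gauss}, up to the factor $8\tau$ and this additive term.

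We turn to adaptive batches. Call an interval \emph{$j$-covered} if, on some input and with noticeable probability, $j$ batches stay open throughout it. Cutting each $j$-covered window greedily into maximal $(j+1)$-covered pieces yields a $k$-tree. Within a window, after conditioning on its $j$ open batches, it is unlikely that any executed batch meets three pieces. The algorithm then has a fixed schedule on the window, and the previous argument applies. The conditioning requires small failure probabilities.

\begin{assumption}\label{ass}
The $k$-shuffler algorithm is $(\alpha,\beta)$-accurate and $(\eps,\delta)$-private against cost $N^{c_0}$, where $\alpha>0$, $0<\eps\le1$ and $\beta,\delta\le N^{-c_0k}$. Here $N=\max\{2,n,m,k,H/\alpha,1/\eps\}$, and $c_0$ is a sufficiently large absolute constant.
\end{assumption}

For constant $k$ and polynomial $N$, this follows from ordinary computational privacy and a negligible failure probability.

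\begin{theorem}\label{thm:treelower}
For scalar inputs and single-row queries, every $k$-shuffler algorithm that satisfies Assumption~\ref{ass} has $\alpha\ge T_k(W)/(18\sqrt k)$.
\end{theorem}

\section{Sums, decayed sums and inner products}\label{sec:apps}

We first evaluate $\Phi_\rho$ on a single sum.

\begin{lemma}\label{lem:sum}
Let $K$ be the Euclidean ball and let $W_i=w_iI_d$ with all $w_i\ge w>0$. If every batch has at most $L$ users, then $\Phi_\rho\ge w\min\{n/2,\sqrt{nd/(2\rho L)}\}$.
\end{lemma}

For equal weights, disjoint batches or the constant answer $0$ attain this bound up to a constant. So no pattern of overlaps helps with one sum. Taking $L=d=1$ in Theorem~\ref{thm:lower}(b) shows that the $\sqrt n/\eps$ barrier of the sequentially interactive local model holds under computational privacy.

\begin{theorem}\label{thm:rates}
Each of the following bounds holds for every $k$-shuffler algorithm that satisfies Assumption~\ref{ass}.
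\begin{enumerate}
\item[(a)] For the running sums $\sum_{i\le t}x_i$ of vectors in the Euclidean ball of $\R^d$,
\[
\alpha=\Omega\Big(\min\big\{n,\ n^{\frac1{2k+1}}(d/\eps^2)^{\frac k{2k+1}}\big\}\Big).
\]
\item[(b)] For the scalar decayed sums $\sum_{i\le t}(t-i+1)^{-\nu}x_i$, with fixed $\nu\in(0,1/2)$ and fixed $\eps$,
\[
\alpha=\Omega\big(n^{e_k}\big),\qquad e_k=\frac{\nu(1-\nu)}{(1-2\nu)^{-k}-(1-\nu)} .
\]
\end{enumerate}
Both are attained by $(\eps,\delta)$-CSDP algorithms, up to factors polynomial in $k$ and $\log(n/(\beta\delta))$.
\end{theorem}

Private decayed sums were studied in the central model by \citet{Bolot13}. As $\nu\to0$, the exponent $e_k$ tends to $1/(2k+1)$. For fixed $\nu$ it decreases exponentially in $k$. Thus, taking $\beta=\delta=n^{-\log n}$ for instance, $\Theta(\log\log n)$ shufflers are necessary and sufficient for polylogarithmic error.

The picture changes at degree two. Let $n=2h$ and $x\in\{-1,0,1\}^n$. The \emph{running inner product} asks for $\sum_{i\le t}x_ix_{h+i}$ at time $h+t$. Each user affects one term, so a central counter solves it with polylogarithmic error. Inner products are a standard hard problem for two parties \citep{MMPRTV10}, and a short argument transfers this hardness to shufflers.

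\begin{proposition}\label{prop:ip}
For $1\le k\le n/4$, every $(1,1/10)$-CSDP $k$-shuffler algorithm for the running inner product has mean squared error $\Omega(n/k)$ on some input at some time.
\end{proposition}

\section{Concluding remarks}

For linear workloads, the overlap pattern of the batches determines the attainable error. Nonlinear encoders, interaction and cryptography improve on noisy linear sums by at most the factors in Theorems~\ref{thm:upper} and~\ref{thm:lower}. The lower bounds do not apply to systems in which a secret is shared between batches, such as registered user keys.

Two gaps remain for adaptive batches and maximum error. First, Theorem~\ref{thm:treelower} assumes $\beta,\delta\le N^{-c_0k}$, whereas the statistical bound of \citet{TKMS23} for counting allows a constant $\beta$ and a larger $\delta$. Second, Theorems~\ref{thm:treeupper} and~\ref{thm:treelower} differ by a factor of $1/\eps$. We remove this factor for sums and, on a fixed schedule, for the RMS error of every workload. We do not characterize the maximum error of a general workload as $\eps\to0$.

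\appendix

\section{Missing proofs from Section~\ref{sec:alg}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Accuracy.} Row $q$ of $C_r^{1/2}$ is zero when $r>r(q)$, so before clipping the server outputs $\sum_rC_r^{1/2}Y_r$. By \eqref{eq:design}, the range of $A_i$ lies in the range of $C_{[i]}$. The output therefore has mean $\sum_iC_{[i]}C_{[i]}^+A_ix_i=Ax$ and covariance $\frac2\rho\sum_rC_r$. Since $xx^\top\in\cQ$, its mean squared error is at most $\Phi_\rho^2$.

\emph{Privacy.} Change $x_i$ to $x_i'$ and put $v=(x_i-x_i')/2\in K$. The mean of $(Y_1,\dots,Y_R)$ moves by a vector of squared length
\[
4\sum_{r:\,i\in B_r}\|C_r^{1/2}C_{[i]}^+A_iv\|^2=4\,v^\top A_i^\top C_{[i]}^+A_iv\le4,
\]
where the inequality is \eqref{eq:design}. The noise has variance $2/\rho$ in each coordinate, so the algorithm is $\rho$-zCDP. For the stated $\rho$, it is $(\eps,\delta/2)$-differentially private.

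\emph{Implementation on shufflers.} We use the following result of \citet{IKOS06}. Suppose that each user of a batch splits an element of $\mathbb Z_M$ into random additive shares, and all the shares are shuffled. For every $\kappa>0$, with enough shares, any two input vectors with the same sum give outputs within statistical distance $\kappa$. Vectors are handled by tagging each share with its coordinate.

Suppose a batch of $b$ users must publish $\sum_iz_i+\cN(0,\sigma^2I)$, where the $z_i$ are bounded. User $i$ draws $y_i\sim\cN(z_i,\sigma^2I/b)$ and rounds it down to a grid of width $\omega$. It sends shares of the resulting integer vector modulo $M$. For small $\omega$ and large $M$, the server recovers $\sum_iy_i$ to any desired precision with any desired probability.

The shuffler's output can be simulated, up to distance $\kappa$, from the sum of the rounded vectors. That sum is determined by $\sum_iy_i$ and the remainders of $y_1,\dots,y_{b-1}$ modulo $\omega$. Given $\sum_iy_i$, the vector $(y_1,\dots,y_{b-1})$ is Gaussian with a fixed nonsingular covariance. As $\omega\to0$, its remainders therefore tend to the uniform distribution in statistical distance, uniformly in its mean. So the output of the batch can be simulated from the ideal value $\sum_iy_i$ alone, with arbitrarily small error. Making the total simulation error at most $\delta/8$ gives $(\eps,\delta)$-CSDP, because $(1+e^\eps)\delta/8\le\delta/2$.
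\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:treeupper}]
Take a $k$-tree and vectors whose value is $T\le2T_k(W)$. The batches of windows of depth $j$ are disjoint, so they can all run on shuffler $j+1$. Batch $B$ publishes $Y_B=\sum_{i\in B}v_{i,B}x_i+\cN(0,\frac{2k}\rho I)$. The server answers $q$ with $\sum_{B\in V_{t(q)}}\ip{u_{q,B}}{Y_B}$.

The squared sensitivity is at most $4k$, so this is $\rho$-zCDP. Each answer has bias at most $T$ and Gaussian noise of variance at most $2kT^2/\rho$. A union bound over the $m$ queries gives the claimed $\alpha$, with $\rho$ and the implementation taken from Theorem~\ref{thm:upper}.

For the last claim, let $D=\lceil n^{2/(2k+1)}\rceil$. Cut each window of length $\ell$ into at most $D$ batches of length at most $\lceil\ell/D\rceil$. The resulting windows have length at most $\ell/D$. Hence $|J_t|\le n/D^k\le n^{1/(2k+1)}$ and $|V_t|\le kD\le2kn^{2/(2k+1)}$. Use an optimal $\gamma_2$ factorization in every batch, and note that $|W_i^q|\le\gamma_2(W)$.
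\end{proof}

\section{Missing parts from Section~\ref{sec:lb}}

\subsection{A fixed schedule}

We prove both parts of Theorem~\ref{thm:lower} together. In case (a), set $\eta^2=e^{2\rho}-1$ and $\zeta=0$. In case (b), set $\eta=2\eps$ and take $\zeta$ from the theorem. Write $F(x)=\E_xf$. Privacy is used only in the first of the three lemmas below.

\begin{lemma}[Dividing the noise among the batches]\label{lem:attack}
For every input $x$ there are matrices $C_r(x)=\Pi_rC_r(x)\Pi_r\succeq0$ with
\begin{equation}\label{eq:total}
\sum_rC_r(x)\preceq2\eta^2\Big(\Cov_xf+\frac{\zeta^2}mI\Big)
\end{equation}
such that, for every $x'$ that agrees with $x$ outside user $i$ and every $u\in\R^m$,
\begin{equation}\label{eq:hide}
\ip u{F(x')-F(x)}\le\big(u^\top C_{[i]}(x)\,u\big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
For any prefix $Y_0,\dots,Y_r$, let $M_r$ be the expected value of $f$ when the remaining rounds are run on input $x$. Put $\Delta_r=M_r-M_{r-1}$. We regard these as fixed functions of the transcript. Rows with deadline less than $r$ are determined before round $r$, so $\Delta_r=\Pi_r\Delta_r$. Define
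\[
C_r(x)=2\eta^2\Big(\E_x[\Delta_r\Delta_r^\top]+\frac{\zeta^2}{Rm}\Pi_r\Big).
\]
Under $x$, the sequence $M_0,\dots,M_R=f$ is a martingale. Its increments are uncorrelated with each other and with $M_0$, which gives \eqref{eq:total}.

Let $\psi=\sum_{r:\,i\in B_r}\ip u{\Delta_r}$. Then
\[
\E_x\psi=0,\qquad \E_x\psi^2=\sum_{r:\,i\in B_r}u^\top\E_x[\Delta_r\Delta_r^\top]\,u .
\]
Now run the algorithm on $x'$. If $i\notin B_r$, the law of $Y_r$ given the earlier transcript is the same under $x$ and $x'$, so $\E_{x'}\Delta_r=0$. The setup does not depend on the input, so $\E_{x'}M_0=F(x)$. Since $f=M_0+\sum_r\Delta_r$, we obtain
\begin{equation}\label{eq:shift}
\E_{x'}\psi=\ip u{F(x')-F(x)} .
\end{equation}
If $i$ lies in no batch, this is zero and we are done. Otherwise let $r_0$ be the first round containing $i$.

\emph{Case (a).} The R\'enyi bound of order $2$ says that the $\chi^2$ divergence between the two transcript laws is at most $\eta^2$. By Cauchy--Schwarz, $\E_{x'}\psi-\E_x\psi\le\eta(\E_x\psi^2)^{1/2}$. With \eqref{eq:shift}, this gives \eqref{eq:hide}.

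\emph{Case (b).} Given a transcript, let $f^{(r)}$ be the answer vector of one random continuation on $x$ from $Y_0,\dots,Y_r$. The variable $\sum_{r:\,i\in B_r}\ip u{f^{(r)}-f^{(r-1)}}$ has conditional mean $\psi$. Each difference vanishes on the rows with deadline less than $r_0$, so the variable has absolute value at most $L_0=2RH\|\Pi_{r_0}u\|$. We may assume $L_0>0$, as otherwise $\psi=0$. Let $\hat\psi$ be the average of $S$ conditionally independent copies. Then
\[
|\hat\psi|\le L_0,\qquad\E[\hat\psi\mid Y]=\psi,\qquad\E_x\hat\psi^2\le\E_x\psi^2+L_0^2/S .
\]
Let $\hat\psi_+$ and $\hat\psi_-$ be the positive and negative parts of $\hat\psi$. The two tests that accept with probabilities $\hat\psi_\pm/L_0$ have cost $O(SR^2m)$. Applying \eqref{eq:dp} to them, once in each direction, gives
\[
\E_{x'}\hat\psi_+\le e^\eps\E_x\hat\psi_++\delta L_0,\qquad
\E_{x'}\hat\psi_-\ge e^{-\eps}\E_x\hat\psi_--\delta L_0 .
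\]
Subtract, and use $\E_x\hat\psi=0$ and $1-e^{-\eps}\le e^\eps-1\le2\eps$:
\[
\E_{x'}\psi\le2\eps\,\E_x|\hat\psi|+2\delta L_0
\le\eta\Big((\E_x\psi^2)^{1/2}+L_0\big(S^{-1/2}+\delta/\eps\big)\Big).
\]
By the definition of $\zeta$, we have $L_0^2(S^{-1/2}+\delta/\eps)^2=\frac{\zeta^2}{Rm}u^\top\Pi_{r_0}u$. The inequality $a+b\le\sqrt{2(a^2+b^2)}$ and \eqref{eq:shift} now give \eqref{eq:hide}.
\end{proof}

Next we round a Gaussian vector to a legal input while keeping its linear part. Put $c=1/(\sqrt\pi\,\tau)$.

\begin{lemma}[Rounding]\label{lem:round}
Let $g\sim\cN(0,\Lambda)$ with $\Lambda/2\in\cK$. There is a randomized map from $g$ to $x\in X$ such that $\E[xg^\top]=c\Lambda$.
\end{lemma}

\begin{proof}
The attainable matrices $\E[xg^\top]$ form a convex set. It is compact, because the joint laws of $(g,x)$ form a weakly compact set on which $xg^\top$ is uniformly integrable. Its support function at a matrix $U$ is $\E\max_{x\in X}\ip x{Ug}=\E\|Ug\|_*$, where $\|\cdot\|_*$ is dual to $\|\cdot\|_K$.

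For every norm and every centered Gaussian vector $z$, we have $(\E\|z\|_*^2)^{1/2}\le\sqrt{\pi/2}\;\E\|z\|_*$ \citep{LO99}. Hence
\[
\tr(U^\top\Lambda)=\E\ip g{Ug}\le(\E\|g\|_K^2)^{1/2}(\E\|Ug\|_*^2)^{1/2}\le\sqrt2\,\tau\cdot\sqrt{\pi/2}\;\E\|Ug\|_* .
\]
So $\tr(U^\top c\Lambda)\le\E\|Ug\|_*$ for all $U$, and no hyperplane separates $c\Lambda$ from the set.
\end{proof}

\begin{lemma}[Linearization]\label{lem:linear}
Let $\Sigma\in\cQ$ and $\Gamma_1,\dots,\Gamma_n\in\cK$, and put $\Lambda=\Sigma+\diag(\Gamma_1,\dots,\Gamma_n)$. There are a random input $x$, a matrix $A$ and matrices $C_r=\Pi_rC_r\Pi_r\succeq0$ such that
\begin{gather}
(A-W)\Lambda(A-W)^\top+\frac1{2\eta^2}\sum_rC_r\preceq\pi\tau^2\Big(\E\big[(f-Wx)(f-Wx)^\top\big]+\frac{\zeta^2}mI\Big),\label{eq:acc}\\
\tr\big(A_i^\top(C_{[i]}+\theta I)^{-1}A_i\Gamma_i\big)\le1\qquad\text{for all }i\in[n]\text{ and }\theta>0.\label{eq:priv}
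\end{gather}
\end{lemma}

\begin{proof}
Draw $h\sim\cN(0,\Sigma)$ and $\xi_i\sim\cN(0,\Gamma_i)$, all independently, and let $g=h+\xi$. Obtain $x_i$ from $g_i$ by Lemma~\ref{lem:round}, with independent rounding coins. Since $\E[g\mid g_i]$ is linear in $g_i$, the identity $\E[x_ig_i^\top]=c\,\E[g_ig_i^\top]$ extends to $\E[x_ig^\top]=c\,\E[g_ig^\top]$. Thus $\E[xg^\top]=c\Lambda$. Define
\[
A=c^{-1}\E[F(x)g^\top]\Lambda^+,\qquad C_r=c^{-2}\,\E\,C_r(x).
\]
Then $F(x)-cAg$ is uncorrelated with $g$.

\emph{Proof of \eqref{eq:acc}.} The projection of $F(x)-Wx$ onto the linear functions of $g$ is $c(A-W)g$. Therefore
\begin{align*}
\E\big[(f-Wx)(f-Wx)^\top\big]&=\E\big[(F(x)-Wx)(F(x)-Wx)^\top\big]+\E\Cov_xf\\
&\succeq c^2(A-W)\Lambda(A-W)^\top+\E\Cov_xf .
\end{align*}
Combine this with \eqref{eq:total} and $c^{-2}=\pi\tau^2$.

\emph{Proof of \eqref{eq:priv}.} The vector $\E[\xi_i\mid g,x]=\E[\xi_i\mid g]$ is linear in $g$. Hence $F(x)-cAg$ is also uncorrelated with $\xi_i$, that is,
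\[
\E[F(x)\xi_i^\top]=cA\,\E[g\xi_i^\top]=cA_i\Gamma_i .
\]
Let $\xi_i'$ be an independent copy of $\xi_i$. Form $x'$ from $x$ by replacing $x_i$ with a fresh rounding of $h_i+\xi_i'$. Then $(x',\xi_i')$ has the law of $(x,\xi_i)$, while $\xi_i'$ is centered and independent of $x$. For any $U\in\R^{m\times d}$,
\begin{align*}
c\tr(U^\top A_i\Gamma_i)&=\E\ip{U\xi_i'}{F(x')-F(x)}\\
&\le\E\Big[\big(\xi_i'^\top U^\top C_{[i]}(x)\,U\xi_i'\big)^{1/2}\Big]
\le c\,\big(\tr(U^\top C_{[i]}U\Gamma_i)\big)^{1/2}.
\end{align*}
The first inequality is \eqref{eq:hide}. The second uses Jensen's inequality and the independence of $\xi_i'$ and $x$. Take $U=(C_{[i]}+\theta I)^{-1}A_i$, and let $s$ be the left side of \eqref{eq:priv}. Then $\tr(U^\top A_i\Gamma_i)=s$ and $\tr(U^\top C_{[i]}U\Gamma_i)\le s$. So $s\le\sqrt s$, which means $s\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $z>\pi\tau^2(\alpha^2+\zeta^2)$ and $\theta\in(0,1)$. On the convex set of pairs $(A,C)$ with $C_r=\Pi_rC_r\Pi_r\succeq0$, consider the functions
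\begin{align*}
\phi_0(A,C;\Sigma)&=\frac1z\Big(\tr\big((A-W)\Sigma(A-W)^\top\big)+\frac1{2\eta^2}\sum_r\tr C_r\Big),&&\Sigma\in\cQ,\\
\phi_i(A,C;\Gamma_i)&=\tr\big(A_i^\top(C_{[i]}+\theta I)^{-1}A_i\Gamma_i\big),&&\Gamma_i\in\cK .
\end{align*}
Each is continuous and convex in $(A,C)$. For $\phi_i$, this is because it equals the supremum over $U$ of $2\tr(U^\top A_i\Gamma_i)-\tr(U^\top(C_{[i]}+\theta I)U\Gamma_i)$.

Each function is also affine in its last argument. So the convex hull of the whole family consists of the functions
\[
\lambda_0\phi_0(\,\cdot\,;\Sigma)+\sum_{i=1}^n\lambda_i\phi_i(\,\cdot\,;\Gamma_i),
\]
with $\lambda$ a probability vector. These depend linearly on the tuple $(\lambda,\lambda_0\Sigma,\lambda_1\Gamma_1,\dots,\lambda_n\Gamma_n)$, which ranges over a compact convex set. For each tuple, Lemma~\ref{lem:linear} supplies a pair $(A,C)$ at which the function is at most $1$: take the trace of \eqref{eq:acc}, use $\Sigma\preceq\Lambda$, and use \eqref{eq:priv}. By Sion's minimax theorem, there is one pair $(A,C)$ at which every function in the family is at most $1+\theta$.

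Taking $\Gamma_i=vv^\top$ shows that this pair satisfies $A_ivv^\top A_i^\top\preceq(1+\theta)(C_{[i]}+\theta I)$ for all $v\in K$. The bound on $\phi_0$ keeps $C$ bounded as $\theta\to0$, and hence $A$ stays bounded too. Any limit point is a design with $\phi_0\le1$ for all $\Sigma\in\cQ$. Letting $z$ decrease, we get
\[
\Phi_{4\eta^2}^2\le\pi\tau^2(\alpha^2+\zeta^2).
\]
It remains to apply \eqref{eq:scale}. In case (a), $\rho\le4\eta^2\le8(e-1)\rho$, and $\sqrt{8(e-1)\pi}<7$. In case (b), $4\eta^2=16\eps^2$, and $4\sqrt\pi<8$.
\end{proof}

\subsection{Adaptive batches}

For an interval $I$, let $W[I]$ be the workload consisting of the queries due in $I$, restricted to the users in $I$. The next lemma holds for any $X$ and for queries with any number of rows.

\begin{lemma}[Extracting a tree]\label{lem:tree}
Under Assumption~\ref{ass}, there is a $k$-tree with the following properties.
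\begin{enumerate}
\item[(i)] If $I$ is a window of depth $k$, every query of $W[I]$ has a value of norm at most $\alpha$ on every $x\in K^I$.
\item[(ii)] Let $I$ be a window of depth less than $k$, with batches $I_1,\dots,I_s$ in order, and put $I_0=\emptyset$. There is an algorithm for $W[I]$ with the fixed schedule $B_l=I_{l-1}\cup I_l$, $l\in[s]$, and all deadlines equal to $s$. It answers each query with mean squared error at most $2\alpha^2$ on every input, and it satisfies the privacy hypothesis of Theorem~\ref{thm:lower}(b) with the same $\eps$ and with $\zeta\le\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The tree.} Put $p=N^{-6}$. For $I=[a,b]$, let $\open(I)$ be the number of the algorithm's batches that contain $[a,b+1]$. Sizes are chosen when batches open, so $\open(I)$ is determined by the transcript before user $a$ arrives. Its law depends only on $x_1,\dots,x_{a-1}$. Call $I$ \emph{$j$-covered} if it is empty or if $\Pr_x[\open(I)\ge j]\ge p^j$ for some input $x$.

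We build a tree in which every window of depth $j$ is $j$-covered. This holds for the root. Given a nonempty window $[a,b]$ of depth $j<k$, start with $a_1=a$. Let $b_l$ be the largest $t\in[a_l,b]$ for which $[a_l,t-1]$ is $(j+1)$-covered. Set $I_l=[a_l,b_l]$ and $a_{l+1}=b_l+1$, and stop when $b_s=b$. The new windows are $(j+1)$-covered. By maximality, $I_l$ itself is not $(j+1)$-covered for $l<s$.

\emph{Conditioning.} Let $I=[a,b]$ be a nonempty window of depth $j\le k$. Fix values of the users before $a$ for which the event $E=\{\open(I)\ge j\}$ has probability at least $p^j$. Fix the users after $b$ arbitrarily. The probability of $E$ does not depend on the users in $I$.

Define an algorithm on the users of $I$ as follows. Its setup is the original transcript before time $a$, conditioned on $E$. It runs the original algorithm through time $b$, subtracts from the answers the known contribution of the users before $a$, and clips them. Its probability of an error above $\alpha$ is at most $\beta p^{-j}\le N^{-5}$.

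A test for the new algorithm yields a test for the original one: accept if $E$ holds and the given test accepts. Dividing \eqref{eq:dp} by $\Pr[E]$ shows that the new algorithm satisfies \eqref{eq:dp} with $\delta'=\delta p^{-j}\le N^{-7}$. The translation multiplies the cost by $N^{O(1)}$. It never samples the conditioned setup, since tests do not call the setup.

\emph{Property (i).} Let $j=k$. On $E$, every user of $I$ lies in $k$ batches that end after $b$, so nothing is published during $I$. The law of the answers due in $I$ thus does not depend on the users in $I$. The failure probability is less than $1/2$. Hence, for any $x,x'\in X^I$, some answer vector is accurate for both, and each query has norm at most $2\alpha$ on $x-x'$. By convexity this extends to $x,x'\in K^I$. Take $x'=-x$.

\emph{Property (ii).} Let $j<k$. Call a batch of the algorithm \emph{long} if it ends in $I$ and meets at least three of $I_1,\dots,I_s$. A long batch contains $[a_l,b_l+1]$ for some $l<s$. So do the $j$ batches given by $E$, and they differ from it because they end after $b$. Thus a long batch forces $\open(I_l)\ge j+1$. Since $I_l$ is not $(j+1)$-covered, this has conditional probability less than $p^{j+1}/p^j=p$. On every input, the probability of any long batch is therefore at most $np\le N^{-5}$.

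Modify the algorithm to halt, and answer $0$ to all queries, just before it would execute a long batch. The modified transcript is an efficiently computable function of the old one, so privacy is preserved. Let round $l$ simulate all the time steps in $I_l$. The batches it executes contain only users of $I_{l-1}\cup I_l$ and users with fixed values. This gives the required schedule. The mean squared error of each query is at most
\[
\alpha^2+2N^{-5}(2H)^2\le\alpha^2+8N^{-3}\alpha^2\le2\alpha^2 .
\]
Finally, take $S=N^{12}$. The tests required by Theorem~\ref{thm:lower}(b) translate to tests of cost at most $N^{c_0}$ when $c_0$ is large enough. Also,
\[
\zeta\le2N^{3/2}N^{1/2}\cdot N\alpha\cdot(N^{-6}+N^{-6})\le\alpha .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:treelower}]
Take the tree of Lemma~\ref{lem:tree}. By (i), $\sum_{i\in J_{t(q)}}|W^q_i|\le\alpha$ for every $q$.

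Fix a window $I$ of depth less than $k$. For the rest of this paragraph, $W_i$ denotes a column of $W[I]$. Apply Lemma~\ref{lem:linear} to the algorithm in (ii), with $\Sigma=0$, all $\Gamma_i=1$ and $\eta=2\eps$. Put $C_{s+1}=0$. Letting $\theta\to0$ in \eqref{eq:priv} gives $A_iA_i^\top\preceq C_l+C_{l+1}$ for $i\in I_l$. The diagonal of \eqref{eq:acc} gives, for each query $q$ due in $I$,
\[
\sum_{i\in I}(A^q_i-W^q_i)^2+\frac1{8\eps^2}\sum_l(C_l)_{qq}\le3\pi\alpha^2 .
\]
We remove the bias by adding noise that covers the residual. Let
\[
G_l=2(C_l+C_{l+1})+2\sum_{i\in I_l}(W_i-A_i)(W_i-A_i)^\top .
\]
For $i\in I_l$ we have $W_iW_i^\top\preceq G_l$, so $W_i=G_l^{1/2}v_{i,I_l}$ for a vector $v_{i,I_l}$ of norm at most $1$. Let $u_{q,I_l}$ be row $q$ of $G_l^{1/2}$. Then $W^q_i=\ip{u_{q,I_l}}{v_{i,I_l}}$, and since $\eps\le1$,
\[
\sum_l\|u_{q,I_l}\|^2=\sum_l(G_l)_{qq}\le4\sum_l(C_l)_{qq}+2\sum_{i\in I}(A^q_i-W^q_i)^2\le96\pi\alpha^2 .
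\]

A query is due in at most one window of each depth. Hence $T_k(W)^2\le(1+96\pi k)\alpha^2\le18^2k\alpha^2$.
\end{proof}

\section{Missing proofs from Section~\ref{sec:apps}}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Take an optimal design and suppose that $\Phi_\rho<wn/2$. The matrix $\Sigma$ whose blocks all equal $I_d/d$ lies in $\cQ$. Writing $\|\cdot\|_F$ for the Frobenius norm,
\[
\Phi_\rho^2\ge\frac1d\Big\|\sum_i(A_i-w_iI_d)\Big\|_F^2\ge\Big(\frac1d\sum_i\tr A_i-\sum_iw_i\Big)^2 .
\]
Hence $\sum_i\tr A_i\ge dwn/2$. Since $A_iA_i^\top\preceq C_{[i]}$ and each batch has at most $L$ users,
\[
L\sum_r\tr C_r\ge\sum_i\|A_i\|_F^2\ge\frac{(\sum_i\tr A_i)^2}{nd}\ge\frac{w^2nd}4 .
\]
Thus $\Phi_\rho^2\ge\frac2\rho\sum_r\tr C_r\ge w^2nd/(2\rho L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
\emph{Lower bounds.} We treat (a) as the case $\nu=0$. Take the tree of Lemma~\ref{lem:tree}, and let $\ell_j$ be the largest length of a window of depth $k-j$, or $0$ if there is none. Thus $\ell_k=n$. In a window of length $\ell$, the last query gives every user weight at least $\ell^{-\nu}$. Property (i) therefore gives $\ell_0^{1-\nu}\le\alpha$.

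For $j\ge1$ with $\ell_j>0$, consider the algorithm in (ii) for a window of depth $k-j$ and length $\ell_j$. Keep only its last query. Its batches have at most $2(\ell_{j-1}+1)$ users. Theorem~\ref{thm:lower}(b) gives $\Phi_{\eps^2}\le8(\sqrt2+1)\alpha\le20\alpha$. By Lemma~\ref{lem:sum},
\begin{equation}\label{eq:rec}
\ell_j^{1-\nu}\le40\alpha\qquad\text{or}\qquad\ell_j^{1-2\nu}\le(40\alpha)^2\,\frac{\eps^2}d\,(\ell_{j-1}+1).
\end{equation}
If $40\alpha<1$, these inequalities force every $\ell_j$ to be $0$, which is impossible. So $\bar\alpha=80\alpha\ge1$. By induction, \eqref{eq:rec} gives $\ell_j\le\lambda_j$, where
\[
\lambda_0=\bar\alpha^{1/(1-\nu)},\qquad
\lambda_j=\max\Big\{\lambda_0,\ \big(\bar\alpha^2\eps^2\lambda_{j-1}/d\big)^{1/(1-2\nu)}\Big\}.
\]
For $\nu=0$ this yields $n\le\bar\alpha\max\{1,\bar\alpha^2\eps^2/d\}^k$, which is the bound in (a). For $\nu>0$, define $s_0=1/(1-\nu)$ and $s_j=(2+s_{j-1})/(1-2\nu)$. Since $\eps^2/d\le1$, we have $\lambda_j\le\bar\alpha^{s_j}$. Solving the recurrence gives
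\[
s_k=\frac{(1-2\nu)^{-k}}{\nu(1-\nu)}-\frac1\nu=\frac1{e_k},
\]
so $\bar\alpha\ge n^{e_k}$.

\emph{Upper bound in (a).} Put $\sigma=\sqrt d/\eps$. If $n\le\sigma$, answer $0$. Otherwise use the tree from the proof of Theorem~\ref{thm:treeupper} with $D=\lceil(n/\sigma)^{2/(2k+1)}\rceil$. Each batch publishes its sum plus $\cN(0,\frac{2k}\rho I_d)$, with $\rho$ as in Theorem~\ref{thm:upper}. At any time, at most $n/D^k$ users are unreported and at most $kD$ noise vectors are added. Both $n/D^k$ and $\sigma\sqrt D$ are $O(n^{1/(2k+1)}\sigma^{2k/(2k+1)})$. Gaussian concentration and a union bound over time complete the proof.

\emph{Upper bound in (b).} Put $\alpha_0=n^{e_k}$ and $\mu_j=\alpha_0^{s_j}$, so that $\mu_k=n$. Cut each window of depth $k-j$ into batches of length $\lfloor\mu_{j-1}\rfloor+1$, the last one possibly shorter. Then windows of depth $k-j$ have length at most $\mu_j$. The total weight on $J_t$ is $O(\mu_0^{1-\nu})=O(\alpha_0)$.

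Within a batch, the dyadic intervals factorize the indicators of all suffixes with $\|v_i\|\le1$ and $\|u\|=O(\log n)$. On a batch $B\in V_t$, the weights of the query at time $t$ increase with $i$. They are therefore a nonnegative combination of suffix indicators whose coefficients sum to the largest weight $w_B$ on $B$. So we may take $\|u_{t,B}\|=O(w_B\log n)$.

Consider the batches of $V_t$ that belong to one window of depth $k-j$. After setting aside the two most recent, the $l$-th most recent of the others ends at least $l\mu_{j-1}$ steps before $t$. Hence
\[
\sum_Bw_B^2\le2+\sum_{1\le l\le\mu_j/\mu_{j-1}}(l\mu_{j-1})^{-2\nu}=O\big(1+\mu_j^{1-2\nu}/\mu_{j-1}\big)=O(\alpha_0^2).
\]
Thus $T_k(W)=O(\sqrt k\,\alpha_0\log n)$, and Theorem~\ref{thm:treeupper} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ip}]
Let $x_1,\dots,x_h$ be independent uniform signs. Choose $2k$ disjoint intervals in $[h]$, each of length $\ell=\lfloor h/(2k)\rfloor$. At most $k$ batches contain both $h$ and $h+1$, and their ending times are fixed by time $h$. So for one of the intervals, say $J$, the event $E$ that none of these batches ends in $h+J$ has probability at least $1/2$.

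Set $x_{h+i}=y_i$ for $i\in J$, where the $y_i$ are fresh uniform signs. Set the rest of the second half to $0$. Let $Z$ be the transcript just before the interval $h+J$, which determines $E$. Let $f$ be the answer at the end of $h+J$. Its target is $\sum_{i\in J}x_iy_i$.

On $E$, the batches executed during $h+J$ contain no user from the first half. So on $E$, given $Z$, the pair $(y,f)$ is independent of $x_1,\dots,x_h$, and $y$ is uniform. Put $\hat x_i=\E[fy_i\mid Z]$. Bessel's inequality for the orthonormal variables $y_i$ gives
\[
\E\Big(f-\sum_{i\in J}x_iy_i\Big)^2\ge\sum_{i\in J}\E\big[\mathbf 1_E\,(\hat x_i-x_i)^2\big]\ge\sum_{i\in J}\Pr[E\text{ and }\hat x_ix_i\le0].
\]
Flipping $x_i$ preserves the input distribution, so privacy implies
\[
\Pr[E\text{ and }\hat x_ix_i>0]\le e\Pr[E\text{ and }\hat x_ix_i<0]+\tfrac1{10}.
\]
Each term of the last sum is therefore at least $(\frac12-\frac1{10})/(1+e)>\frac1{10}$. The mean squared error is at least $\ell/10=\Omega(n/k)$ on average over the input, and hence on some input.
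\end{proof}

\end{document}
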